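\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{paralist}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\fotwo}{\mathrm{FO}^2}
\newcommand{\navxp}{\kw{NavXP}}
\newcommand{\navm}{\kw{NavXP}^{-}}
\newcommand{\fwdanc}{\kw{FwdAnc}}
\newcommand{\cxp}{\kw{CXP}}
\newcommand{\cxpo}{\kw{CXP}^{\circ}}
\newcommand{\cxpm}{\kw{CXP}^{-}}
\newcommand{\cxpf}{\kw{CXP}^{\mathrm{fwd}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\rt}{{\rightarrow}}
\newcommand{\lf}{{\leftarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\U}[1]{\mathbin{\mathsf{U}_{#1}}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}

\title{Axis Elimination is Undecidable for Navigational XPath under Schemas and for Conditional XPath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
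On finite ordered unranked trees, two-variable logic $\fotwo$ corresponds to navigational XPath, and first-order logic to Conditional XPath. We ask whether one can determine which axes a Boolean query needs, and show that in general one cannot. Given an $\fotwo$ sentence and a regular schema, it is undecidable whether the sentence is equivalent over the schema to a navigational XPath filter that avoids the parent axis. The existence of Craig interpolants in parent-free navigational XPath is also undecidable. With no schema, it is undecidable whether a first-order sentence is equivalent to a Conditional XPath filter with forward axes only. The same holds for every logic between this one and Conditional XPath without the upward until, which contains $\fotwo$. Hence the smallest parent-free rewritings, interpolants and forward rewritings have no computable size bound, although equivalence is decidable in all of these languages. The proofs rest on the fact that a filter which cannot look upward must treat equal subtrees alike. We use this to force a rewriting to solve a colouring problem that encodes tiling.
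\end{abstract}

\section{Introduction}\label{sec:intro}

What a query language on trees can express, and what it costs to reason about it, depend on the axes along which it may move. Benaim, Benedikt, Lenhardt and Worrell \cite{BBLW} made this precise for two-variable logic $\fotwo$, which is as expressive as navigational XPath \cite{MdR}. They showed that satisfiability is $\kw{EXPSPACE}$-complete with the descendant relation and $\kw{NEXPTIME}$-complete without it, and that a schema can move this boundary. Results of this kind classify queries by the axes they \emph{mention}. They lead to the question of which axes a query \emph{needs}.

The upward axes are the natural candidates for removal. On words, past operators can always be eliminated from temporal logic \cite{GPSS}. Reverse axes can also be rewritten away in XPath without negation \cite{OMFB}. With negation this fails on trees, even for Conditional XPath, the extension of XPath by until operators that captures first-order logic \cite{Marx,BL}. One would still hope to recognise the queries for which a rewriting exists. We show that the following problems, all over finite ordered unranked trees, are undecidable:
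\begin{compactitem}
\item whether an $\fotwo$ sentence is equivalent, over a given regular schema, to a navigational XPath filter without the parent axis;
\item whether a valid implication between two such filters has a Craig interpolant in the same language;
\item whether a first-order sentence is equivalent, over all trees, to a Conditional XPath filter with only forward axes.
\end{compactitem}
The first and third results hold for whole intervals of target logics. The first interval contains the language generated by the nine axes listed in \cite{BBLW}, which include ancestor-or-self but not parent. The second ends with an extension of $\fotwo$. In each of the three listed cases, no computable function bounds the size of the smallest solution. Thus removing a single occurrence of the parent axis can have a non-recursive cost.

The upper bounds of \cite{BBLW} come from exchanging subtrees that agree on subformulas. We use such exchanges for a lower bound. In our schema, a correct filter has to follow a path through the tree while avoiding certain branches, and its choice of branches amounts to a colouring. Without the parent axis, the colour of a subtree cannot depend on where it hangs. Colourings of this kind can test whether a subtree differs from one of its own descendants, and that is enough to recognise grids.

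\myparagraph{Related work}
Definability of a regular tree language is decidable for the child and descendant axes on binary trees \cite{BW}, for the descendant and ancestor axes \cite{Boj09}, and for the latter together with sibling axes \cite{PS}. Boja\'nczyk \cite{Boj09} asks for such algorithms for fragments with the other axes. The common fragment of LTL and CTL with past was recently shown to be decidable \cite{BDMMP}. Separation, which amounts to definability over a schema, is decidable for piecewise testable tree languages \cite{GS} and for modal logic \cite{JK}. The closest negative results are the undecidability of separation by deterministic tree-walking automata \cite{Boj17}, of XML-streamability \cite{Bed}, and of definability in positive first-order logic on words \cite{Kup}. Our proof does not use these.

We do borrow from distributed computing. The undecidability of local solvability on grids goes back to Naor and Stockmeyer \cite{NS}; see also \cite{LCL}. In our setting the grid is not given, and we enforce it using colour reduction in the style of \cite{CV,GPS}.

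\medskip\noindent{\bf Organization:}
Section~\ref{sec:prelim} defines the logics. Section~\ref{sec:col} studies the colouring problem. Section~\ref{sec:parent} treats the parent axis in the presence of a schema, and Section~\ref{sec:noschema} treats rewriting without a schema. Section~\ref{sec:conc} concludes. Two translation lemmas are proved after the references.

\section{Logics and Models}\label{sec:prelim}

Trees are finite, ordered and unranked. Each node has exactly one label, except in Corollary~\ref{cor:int}. A \emph{forest} is a possibly empty sequence of trees. A \emph{schema} is a regular tree language, given by an automaton. First-order sentences can be effectively translated into automata, so their equivalence over a schema is decidable \cite{Tho}.

We write XPath filters in modal notation. The four \emph{steps} are $\dn$ (child), $\up$ (parent), $\rt$ (next sibling) and $\lf$ (previous sibling). Filters are built from labels using Boolean connectives and the following operator, for a step $s$. The filter $\psi\U{s}\psi'$ holds at $x$ if there is a path $x=x_0,\dots,x_n$ of $s$-steps, with $n\ge1$, such that $\psi'$ holds at $x_n$ and $\psi$ holds at $x_1,\dots,x_{n-1}$. We abbreviate
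\[
\dia{s}\psi=\bot\U{s}\psi,\qquad \dia{s^+}\psi=\top\U{s}\psi,\qquad \dia{s^*}\psi=\psi\vee\dia{s^+}\psi .
\]
A set of labels, used as a filter, stands for its disjunction. A tree satisfies a filter if its root does. We consider the following languages.
\begin{compactitem}
\item $\navxp$ allows $\dia{s}$ and $\dia{s^+}$ for all four steps. It is navigational XPath, and has the expressiveness of $\fotwo$ \cite{MdR}.
\item $\navm$ is $\navxp$ without $\dia{\up}$.
\item $\fwdanc$ allows only $\dia{\dn},\dia{\dn^+},\dia{\rt},\dia{\rt^+}$ and $\dia{\up^*}$.
\item $\cxp$ allows all four until operators. It is Conditional XPath, and has the expressiveness of first-order logic \cite{Marx}.
\item $\cxpo$ allows $\U{\dn},\U{\rt},\U{\lf},\dia{\up}$ and $\dia{\up^+}$.
\item $\cxpm$ is $\cxpo$ without $\dia{\up}$.
\item $\cxpf$ allows only $\U{\dn}$ and $\U{\rt}$.
\end{compactitem}
So $\fwdanc\subseteq\navm\subseteq\cxpm$, and both $\navxp$ and $\cxpf$ are contained in $\cxpo$. From the two expressiveness results we use only the direct translations of filters into sentences.

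A logic lies \emph{between} $\mathcal L_1$ and $\mathcal L_2$ if it defines every tree language that $\mathcal L_1$ defines, and only languages that $\mathcal L_2$ defines. A filter \emph{separates} $L_1$ from $L_0$ if it holds on all of $L_1$ and nowhere on $L_0$.

We need two translations. The first adapts the elimination of the ``sometime in the past'' operator from CTL \cite{LS}.

\begin{lemma}\label{lem:anc}
Every $\cxpo$ filter is equivalent at the root to a $\cxpo$ filter without $\dia{\up^+}$. If the given filter does not use $\dia{\up}$, neither does the new one.
\end{lemma}

The second says that long chains hide the parent. Let $t^{[n]}$ be obtained from $t$ by inserting, between each node and the forest of its children, a chain of $n$ nodes with a new label $\#$.

\begin{lemma}\label{lem:pad}
For every $\cxpo$ filter $\varphi$ there are $n$ and a $\cxpm$ filter $\varphi'$ with the following property. If the root of $t$, and no other node, is labelled $\kw{doc}$, then $t^{[n]}\models\varphi$ iff $t\models\varphi'$.
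\end{lemma}

\section{Colouring from below}\label{sec:col}

Fix three \emph{directions} $\Delta=\{E,N,B\}$. A \emph{colouring problem} $P=(A,C,K)$ consists of nonempty finite sets $A$ of letters and $C$ of colours, and a set $K\subseteq A\times C\times\Delta\times C$ of \emph{conflicts}. We require that each pair $(a,d)\in A\times\Delta$ occurs in some conflict.

A \emph{graph} is a nonempty set $V$ in which each vertex $v$ has a letter $a(v)$ and one successor $vd$ for each direction $d$. A colouring $\chi:V\to C$ is \emph{legal} if $(a(v),\chi(v),d,\chi(vd))\notin K$ for all $v$ and $d$. The \emph{$r$-view} of $v$ is the map $w\mapsto a(vw)$ on words $w\in\Delta^*$ of length at most $r$. We write $u\sim_r v$ if the $r$-views of $u$ and $v$ agree. A function on the vertices of all graphs is \emph{local} if, for some $r$, it depends only on the $r$-view.

We call $P$ \emph{locally solvable} if some local function colours every graph legally. We call $P$ \emph{obstructed} if there is a finite graph that has no legal colouring and in which every vertex is a successor of some vertex.

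\begin{theorem}\label{thm:col}
There is no algorithm that halts on every colouring problem, accepts the locally solvable ones, and rejects the obstructed ones.
\end{theorem}

The key is that three colours suffice to certify that a vertex differs from one of its descendants. This is the shift-down argument of \cite{GPS}.

\begin{lemma}\label{lem:cv}
For all $r$ and $w\in\Delta^*$ there is a local function $\kappa$ with values in $\{1,2,3\}$ such that $\kappa(v)\ne\kappa(vw)$ whenever $v\not\sim_r vw$.
\end{lemma}
\begin{proof}
Call $v$ \emph{active} if $v\not\sim_r vw$, and call a function \emph{proper} if it distinguishes $v$ from $vw$ for every active $v$. Numbering the $r$-views gives a proper local function with values in some $\{1,\dots,n\}$. Given such a function $\kappa$ with $n>3$, we remove the value $n$.

Put $s(v)=\kappa(vw)$ if $v$ is active. Otherwise let $s(v)$ be the least element of $\{1,2\}$ other than $\kappa(v)$. Then $s(v)\neq\kappa(v)$ for all $v$, and so $s$ is proper. Put $\kappa'(v)=s(v)$ if $s(v)\neq n$. Otherwise let $\kappa'(v)$ be the least element of $\{1,2,3\}$ other than $\kappa(v)$ and $s(vw)$.

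The function $\kappa'$ is local. Let $v$ be active and $u=vw$. At most one of $s(v),s(u)$ equals $n$. If $s(v)=n$, then $\kappa'(v)\ne s(u)=\kappa'(u)$. If $s(u)=n$, then $\kappa'(u)\neq\kappa(u)=s(v)=\kappa'(v)$. In the remaining case $\kappa'$ agrees with $s$ on both vertices. So $\kappa'$ is proper. \qed
\end{proof}

\myparagraph{Proof of Theorem~\ref{thm:col}}
Gurevich and Koryakov \cite{GK} (see also \cite{BGG}) proved that the finite sets of Wang tiles which do not tile the plane are recursively inseparable from those which tile some torus $\mathbb Z_m\times\mathbb Z_n$. We map the former to locally solvable problems and the latter to obstructed ones.

A letter consists of a tile and two bits $\alpha,\beta$. A \emph{decoration} of a graph gives each vertex two values $\kappa_1,\kappa_2\in\{1,2,3\}$ and three bits $h,x,y$. A vertex $v$ is \emph{faulty} if one of the following holds:
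\begin{compactitem}
\item its tile does not match that of $vE$ on the east or that of $vN$ on the north;
\item $\kappa_1(v)\neq\kappa_1(vENB)$;
\item $\kappa_2(vEN)\ne\kappa_2(vENBNE)$.
\end{compactitem}
We impose two rules at every vertex $v$, with addition modulo $2$.
\begin{compactenum}
\item[(R1)] If $h(v)=1$ and $v$ is not faulty, then $h(vE)=1$ and $x(v)=x(vE)+\alpha(v)$.
\item[(R2)] If $h(v)=0$, then $y(v)=y(vN)+\beta(v)$.
\end{compactenum}

These rules amount to a colouring problem. A colour $c$ assigns a letter and decoration values to every word of length at most $5$, in such a way that the rules hold at the empty word. The tuple $(a,c,d,c')$ is a conflict if the letter in $c(\varepsilon)$ is not $a$, or if $c(dw)\ne c'(w)$ for some $w$ of length at most $4$. Every pair $(a,d)$ occurs in a conflict. Legal colourings correspond to decorations that obey the rules, and a local decoration gives a local colouring.

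Suppose the tiles tile a torus. Make the torus a graph by letting $E$ and $N$ be the two shifts and $B$ the inverse of $EN$. Put $\alpha=1$ on exactly one column and $\beta=1$ on exactly one row. No vertex is faulty under any decoration. If $h(v)=1$, then (R1) applies along the whole row of $v$, and summing gives $0=1$. So $h$ is zero everywhere, and summing (R2) along a column gives $0=1$. The problem is obstructed.

Suppose the tiles do not tile the plane. By compactness they do not tile $\{0,\dots,R\}^2$ for some $R$. Obtain $\kappa_1$ and $\kappa_2$ from Lemma~\ref{lem:cv}, with $r=R+2$ and the words $ENB$ and $BNE$. If $u$ is not faulty, then $u\sim_{R+2}uENB$ and $uEN\sim_{R+2}uENBNE$. Hence
\begin{equation}\label{eq:comm}
uNE\sim_R uENBNE\sim_R uEN .
\end{equation}
We claim that for every $v$ one of the vertices $u_{ij}=vN^jE^i$, with $0\le i,j\le R$, is faulty. Otherwise, applying \eqref{eq:comm} at $u_{i-1,j},\dots,u_{0,j}$ in turn shows that $u_{ij}N$ has the same letter as $u_{i,j+1}$. The tiles of the $u_{ij}$ would then tile the square.

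Put $h(v)=1$ iff $vE^i$ is faulty for some $0\le i\le R$. In that case let $x(v)=\sum_{l<i}\alpha(vE^l)$ for the least such $i$, and otherwise let $x(v)=0$. By the claim there is a least $j\le R$ with $h(vN^j)=1$. Let $y(v)=\sum_{l<j}\beta(vN^l)$. This decoration is local and obeys both rules. \qed

\section{Rewriting without parent}\label{sec:parent}

\begin{theorem}\label{thm:schema}
Let $\mathcal L$ be any logic between $\fwdanc$ and $\cxpm$, for example $\navm$. It is undecidable whether a given $\fotwo$ sentence is equivalent to an $\mathcal L$ formula over a given schema. This holds even if the sentence is given as a $\navxp$ filter with a single occurrence of the parent axis.
\end{theorem}

From a colouring problem $P=(A,C,K)$ we construct disjoint regular languages $L_1$ and $L_0$. They will be separable in $\fwdanc$ if $P$ is locally solvable, and inseparable in $\cxpm$ if $P$ is obstructed.

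\myparagraph{The trees}
Let $O=C\cup\{s_1,s_2\}$, where $s_1,s_2$ are two \emph{spare} labels. The alphabet is the disjoint union of $A$, $O$, $\Delta$, $K$ and $\{\kw{doc},\kw{row},\kw{start},\kw{one}\}$. We define three kinds of objects by simultaneous induction.
\begin{compactitem}
\item A \emph{bundle} is a forest in which each tree is a row or a leaf labelled $\kw{one}$.
\item A \emph{row} is a tree with root label $\kw{row}$. Its children are a leaf labelled $\kw{start}$, followed by $n\ge1$ \emph{entries}, numbered $1,\dots,n$ \emph{from right to left}. All entries have the same label $(a,c,d,c')\in K$. The children of each entry form a non-terminal cell with letter $a$.
\item A \emph{cell} is a forest. It begins with its \emph{outlets}, one node for each label in $O$, in a fixed order. The children of each outlet form a bundle, which the outlet \emph{carries}. Next comes a leaf with a label in $A$, the \emph{letter} of the cell. A \emph{terminal} cell ends here. A non-terminal cell has three more roots, labelled $E,N,B$, and the children of each of them form a cell.
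\end{compactitem}
If $F$ is a non-terminal cell, $Fd$ denotes the cell below its root labelled $d$. If $F$ is terminal, we put $Fd=F$. The cells $Fw$, for $w\in\Delta^*$, are viewed as occurrences in the tree and form the \emph{region} of $F$. A region is a graph in the sense of Section~\ref{sec:col}.

The \emph{bit} of a row is its number of entries modulo $2$, and the bit of a leaf $\kw{one}$ is $1$. The bit of a bundle is the disjunction of the bits of its trees. An outlet has the bit of the bundle it carries.

Consider entry number $p$ of a row, with label $(a,c,d,c')$ and cell $F$. Its \emph{free outlet} is outlet $c$ of $F$ if $p$ is odd, and outlet $c'$ of $Fd$ if $p$ is even. The row is \emph{honest} if every entry satisfies the following.
\begin{compactenum}
\item[(H1)] The bits of the two spare outlets of $F$ sum to $p$ modulo $2$.
\item[(H2)] Apart from the free outlet, the colour outlets of $Fd$ have the bit of the row, and all other colour outlets in the region of $F$ have bit $0$.
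\end{compactenum}
A bundle is honest if all rows in it, at any depth, are honest. Let $L_b$ be the set of trees whose root is labelled $\kw{doc}$ and whose children form an honest bundle with bit $b$.

So the bit of a row is repeated further down, and the free outlet is a decoy. The spare outlets serve only to make honesty definable.

\myparagraph{Reading the bits}
A filter \emph{reads bits} if, at every node whose children form an honest bundle, it holds exactly when the bundle has bit $1$. With the parent axis this is easy. Put
\[
Z_0=\neg s_1\wedge\neg s_2\wedge(K\Rightarrow\neg\dia{\rt}\top)\wedge(C\Rightarrow\dia{\up}\Delta).
\]
A path along $Z_0$ can pass through a row only by entry $1$. It can leave the region of that entry's cell $F$ by any colour outlet except those of $F$ itself. The free outlet is among the excluded ones, so by (H2) and induction $Z_0\U{\dn}\kw{one}$ reads bits. Without the parent axis, an outlet cannot tell whether it belongs to $F$ or to $Fd$. A local colouring makes up for this.

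\begin{lemma}\label{lem:read}
If $P$ is locally solvable, then some filter $Z\U{\dn}G$ reads bits, where $Z$ and $G$ use only $\dia{\dn}$, $\dia{\rt}$ and $\dia{\rt^+}$. Moreover $Z$ holds at every node that satisfies $G$ or $\kw{doc}$.
\end{lemma}
\begin{proof}
Let $\chi$ be a legal local colouring, applied to regions. At an outlet, the $r$-view of its cell is determined by finitely many tests of the forms
\[
\dia{\rt^+}a\qquad\text{and}\qquad\dia{\rt^+}(d_1\wedge\dia{\dn}(d_2\wedge\cdots\dia{\dn}(d_j\wedge\dia{\dn}a)\cdots)).
\]
So there is a filter $\kw{sel}$ that holds at a colour outlet of a cell $F$ iff the label of the outlet is $\chi(F)$. Such outlets are called \emph{selected}. There is then also a filter $\gamma$ that holds at an entry with label $(a,c,d,c')$ and cell $F$ iff $\chi(F)\ne c$.

Call entry $p$ \emph{safe} if $p$ is odd and $\gamma$ holds, or $p$ is even and $\gamma$ fails. The free outlet of a safe entry is not selected. This is clear for odd $p$. For even $p$ we have $\chi(F)=c$, so $\chi(Fd)\neq c'$ by legality.

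A filter cannot compute the parity of $p$, but it can find the first safe entry. Let $\kw{brk}$ hold at an entry if it is entry $1$ and satisfies $\gamma$, or if it agrees on $\gamma$ with its next sibling. Let $\kw{brk}$ fail at all nodes that are not entries. If entries $1,\dots,p-1$ are unsafe, then entry $p$ is safe iff it satisfies $\kw{brk}$. Hence the rightmost entry satisfying $\kw{brk}$ is safe. If no entry satisfies $\kw{brk}$, then all entries are unsafe, and the row has bit $1$ iff $\gamma$ fails at its leftmost entry. Put
\begin{align*}
Z&=\neg s_1\wedge\neg s_2\wedge(C\Rightarrow\kw{sel})\wedge(K\Rightarrow(\kw{brk}\wedge\neg\dia{\rt^+}\kw{brk})),\\
G&=\kw{one}\vee\bigl(\kw{row}\wedge\neg\dia{\dn}\kw{brk}\wedge\dia{\dn}(\kw{start}\wedge\dia{\rt}\neg\gamma)\bigr).
\end{align*}
We argue by induction on an honest bundle. It suffices to show that each of its rows has bit $1$ iff the root of the row satisfies $G$ or $Z\U{\dn}G$.

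If no entry satisfies $\kw{brk}$, then no entry satisfies $Z$, and $G$ gives the bit. Otherwise $G$ fails, and exactly one entry satisfies $Z$. This entry is safe. Paths along $Z$ reach exactly the selected outlets in its region, so by induction $Z\U{\dn}G$ computes the disjunction of their bits. None of them is free, and one belongs to $Fd$. By (H2) the disjunction is the bit of the row. \qed
\end{proof}

\begin{lemma}\label{lem:def}
If $\theta$ reads bits, then $L_0$ and $L_1$ are defined by filters built effectively from $\theta$ and labels using Boolean connectives, $\U{\dn}$ and $\U{\rt}$.
\end{lemma}
\begin{proof}
The shape of bundles, rows and cells is a condition on the labels of children and their next siblings. To say that the first child has label $\ell$, where $\ell$ is $\kw{start}$ or the first outlet label, we use $\dia{\dn}\ell\wedge\neg\dia{\dn}\dia{\rt}\ell$.

Next we express the honesty of a row, using $\theta$ in place of the bits of outlets. Let $\kw{odd}$ be the exclusive or of $\dia{\dn}(s_1\wedge\theta)$ and $\dia{\dn}(s_2\wedge\theta)$. Condition (H1) says that the rightmost entry satisfies $\kw{odd}$ and that adjacent entries disagree on it. Given (H1), the filter $\kw{odd}$ identifies the free outlet, and $\dia{\dn}(\kw{start}\wedge\dia{\rt}\kw{odd})$ gives the bit of the row. The part of (H2) concerning $F$ and $Fd$ needs only $\dia{\dn}$. For the rest, we require $\Delta\U{\dn}(C\wedge\theta)$ to fail at the direction nodes of $Fd$, and at the direction nodes of $F$ other than $d$.

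This filter is correct for any row all of whose lower rows are honest. By considering a lowest row that is dishonest or violates the filter, we see that all rows satisfy it iff all rows are honest. Finally we test $\theta$ at the root. \qed
\end{proof}

Applying the lemma to $Z_0\U{\dn}\kw{one}$ shows that $L_0$ and $L_1$ are always definable in $\cxpo$, effectively in $P$. In particular they are regular.

\myparagraph{Lower bound}
We now show that a parent-free separator yields a colouring.

\begin{lemma}\label{lem:insep}
If $P$ is obstructed, then no $\cxpm$ filter separates $L_1$ from $L_0$.
\end{lemma}

Fix a finite graph $V$ witnessing the obstruction, and a $\cxpm$ filter $\varphi$. By Lemma~\ref{lem:anc} we may assume that $\varphi$ has no upward operators. List its subformulas of the form $Z\U{\dn}G$ as $\theta_1,\dots,\theta_q$, with inner ones first.

The truth of $\theta_i$ at a node depends only on the forest $f$ of its children. We denote it by $m_i(f)\in\{0,1\}$, and put $\sigma_i(f)=(m_1(f),\dots,m_i(f))$. For a root $x$ of $f$, let $f_x$ be the forest of children of $x$. The \emph{$i$-word} of $f$ lists the label of $x$ and $\sigma_i(f_x)$ for each root $x$, from left to right. If $\theta_i=Z\U{\dn}G$, then the $(i-1)$-word of $f$ determines which roots satisfy $Z$ and which satisfy $G$, and\begin{equation}\label{eq:mark}
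m_i(f)=\bigvee_{x\text{ a root of }f}\bigl(G(x)\vee(Z(x)\wedge m_i(f_x))\bigr).
\end{equation}
In particular, the $i$-word of $f$ determines $\sigma_i(f)$.

On such words, $Z$ and $G$ are formulas of linear temporal logic with until and since. A routine induction on formulas gives a number $\ell\geq1$ with the following property. In a word $yz^n$, where $y$ and $z$ are single letters, the truth of these formulas at the $j$th copy of $z$ depends only on $y$, $z$, $\min(j,\ell)$ and $\min(n-j,\ell)$. At the first position it depends only on $y$, $z$ and $\min(n,\ell)$. Put $m=2\ell$. Then:
\begin{quote}
$(\ast)$ The words $yz^m$ and $yz^{m+1}$ have the same truth values of $Z$ and $G$ at the first position, and the same set of pairs of truth values at the other positions.
\end{quote}

A cell is \emph{quiet} if all outlets in its region carry honest bundles, and all colour outlets in its region have bit $0$. A \emph{system} consists of nonempty sets $\mathcal B_0,\mathcal B_1$ of honest bundles with bits $0$ and $1$ respectively, and a nonempty set $\mathcal Q_v$ of quiet cells for each $v\in V$. We assemble larger objects from the members of a system, which we call \emph{ingredients}.
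\begin{compactitem}
\item A \emph{$v$-cell} is a non-terminal cell $F$ with letter $a(v)$ whose outlets carry members of $\mathcal B_0\cup\mathcal B_1$, and in which each $Fd$ is either a member of $\mathcal Q_{vd}$ or a $vd$-cell. It is \emph{basic} if $Fd\in\mathcal Q_{vd}$ for all $d$.
\item Let $k=(a(v),c,d,c')$ be a conflict. A \emph{$(v,k)$-row} is an honest row with $m$ or $m+1$ entries labelled $k$. The cell $F$ of each entry is a $v$-cell in which $Fd$ is a basic $vd$-cell and $Fe\in\mathcal Q_{ve}$ for $e\ne d$.
\item A \emph{full bundle} consists of one $(v,k)$-row for each such pair $(v,k)$, in a fixed order. There are at least three pairs.
\end{compactitem}
A $(v,k)$-row can be built with either bit. In each entry, the bit of the free outlet and the bit of any one spare outlet of $F$ can be chosen at will.

The system is \emph{closed} if every full bundle with bit $b$ belongs to $\mathcal B_b$, and every basic $v$-cell whose outlets all carry members of $\mathcal B_0$ belongs to $\mathcal Q_v$. It is \emph{$i$-uniform} if $\sigma_i$ is constant on $\mathcal B_0\cup\mathcal B_1$ and on each $\mathcal Q_v$.

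\begin{lemma}\label{lem:step}
For $1\le i\le q$, every closed $(i-1)$-uniform system contains a closed $i$-uniform system.
\end{lemma}

Lemma~\ref{lem:insep} follows. The system of all honest bundles and all quiet cells is closed and $0$-uniform, so there is a $q$-uniform system. Placing a member of $\mathcal B_0$ and a member of $\mathcal B_1$ under roots labelled $\kw{doc}$ gives trees in $L_0$ and $L_1$ that agree on $\varphi$.

\myparagraph{Proof of Lemma~\ref{lem:step}}
Let $\theta_i=Z\U{\dn}G$, and call $m_i(f)$ the \emph{mark} of $f$. All basic $v$-cells have the same $(i-1)$-word. By closure one of them lies in $\mathcal Q_v$, so they have the same value of $\sigma_{i-1}$ as the members of $\mathcal Q_v$. By induction, all $v$-cells have this $(i-1)$-word. Call a label in $O\cup\Delta$ \emph{open at $v$} if the root with that label satisfies $Z$ in a $v$-cell.

It follows that the children of a $(v,k)$-row have $(i-1)$-word $yz^m$ or $yz^{m+1}$, where $y$ and $z$ depend only on $(v,k)$. By $(\ast)$ and \eqref{eq:mark}, applied to $\theta_1,\dots,\theta_{i-1}$, all full bundles have the same $(i-1)$-word. Hence the disjunct of \eqref{eq:mark} that belongs to a row of a full bundle does not depend on how the other rows are built. We call it the \emph{contribution} of the row.

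\smallskip\noindent\emph{Step 1: some members of $\mathcal B_0$ and $\mathcal B_1$ have the same mark.}
Suppose not. Then the marks on $\mathcal B_0\cup\mathcal B_1$ are either all opposite to the bits or all equal to them.

In the first case, a full bundle whose rows all have bit $0$ has mark $1$. So one of its rows contributes $1$. Keep this row, and rebuild another with bit $1$. The result has bit $1$ and mark $1$, a contradiction.

In the second case, every $(v,k)$-row contributes exactly its bit, as one sees by giving all other rows bit $0$. Fix $f_0\in\mathcal B_0$, $f_1\in\mathcal B_1$ and one member of each $\mathcal Q_u$, and use only these ingredients. For $v\in V$ and a conflict $k=(a(v),c,d,c')$, we build two $(v,k)$-rows. In both, the spare outlets of each $Fd$ carry $f_0$.
\begin{compactitem}
\item $R_0$ has bit $0$, and all its free outlets carry $f_1$. If some spare label is open at $v$, then in the cell $F$ of each entry an open spare outlet carries $f_1$.
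\item $R_1$ has bit $1$, and all its free outlets carry $f_0$.
\end{compactitem}
The row $R_1$ contributes $1$ and $R_0$ contributes $0$. So their roots satisfy $Z$ but not $G$, and the children of $R_b$ form a forest with mark $b$. No child of $R_0$ satisfies $G$, so by $(\ast)$ no child of $R_1$ does. Therefore some entry of $R_1$ satisfies $Z$ and has a cell $F_1$ with mark $1$. By $(\ast)$, some entry of $R_0$ also satisfies $Z$. Its cell $F_0$ must have mark $0$.

We compare these two $v$-cells using \eqref{eq:mark}. Since $F_0$ has mark $0$, no root of either cell satisfies $G$, and no spare label is open at $v$. The colour outlets of $F_1$ carry $f_0$, and $F_1e$ equals $F_0e$ for $e\ne d$. So $d$ is open at $v$, the cell $F_1d$ has mark $1$, and $F_0d$ has mark $0$. These two cells differ only in the bundles carried by their colour outlets. Hence
\begin{equation}\label{eq:some}
\text{some colour is open at $vd$.}
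\end{equation}
Moreover the free outlet of the chosen entry of $R_0$ carries $f_1$, and both $F_0$ and $F_0d$ have mark $0$. Whatever the parity of the entry, we obtain that
\begin{equation}\label{eq:conf}
\text{$c$ is not open at $v$, or $c'$ is not open at $vd$.}
\end{equation}
Every vertex is a successor, and every pair $(a,d)$ occurs in a conflict. So by \eqref{eq:some} we can choose an open colour at each vertex. By \eqref{eq:conf} this colouring of $V$ is legal, a contradiction.

\smallskip\noindent\emph{Step 2: restoring closure.}
Consider Boolean vectors $\mu=(\mu_0,(\mu_v)_{v\in V})$. Let $M$ contain $\mu$ if both $\mathcal B_0$ and $\mathcal B_1$ have a member with mark $\mu_0$, and each $\mathcal Q_v$ has a member with mark $\mu_v$. This is a product set. It is nonempty by Step~1, and so it has a greatest element $\mu^*$.

Suppose we use only bundles with mark $\mu_0$ and members of $\mathcal Q_v$ with mark $\mu_v$ as ingredients. By \eqref{eq:mark}, the mark of a basic $v$-cell is then a monotone function $T(\mu)_v$ of $\mu$ alone. Likewise, the cells of all entries of a $(v,k)$-row have a common mark, which is a monotone function of $\mu$. By $(\ast)$, the mark of a full bundle is a monotone function $T(\mu)_0$ of $\mu$, independent of the lengths of its rows.

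Full bundles can be built with either bit, so closure gives $T(M)\subseteq M$. Thus $\mu^*\ge T(\mu^*)\ge T^2(\mu^*)\ge\cdots$, and this sequence reaches a fixed point $\mu\in M$. Keep only the bundles with mark $\mu_0$, and the members of each $\mathcal Q_v$ with mark $\mu_v$. The resulting system is closed and $i$-uniform. \qed

\myparagraph{Proof of Theorem~\ref{thm:schema}}
If $Z$ holds at the root and at all nodes satisfying $G$, then $Z\U{\dn}G$ is equivalent at the root to
\begin{equation}\label{eq:anc}
\dia{\dn^+}(G\wedge\neg\dia{\up^*}\neg Z).
\end{equation}
Given $P$, take the schema $L_0\cup L_1$, and let $\varphi_P$ be \eqref{eq:anc} with $Z=Z_0$ and $G=\kw{one}$. This $\navxp$ filter uses the parent axis once, and it defines $L_1$ within the schema. So a formula is equivalent to $\varphi_P$ over the schema iff it separates $L_1$ from $L_0$.

If $P$ is locally solvable, then Lemma~\ref{lem:read} and \eqref{eq:anc} give a separator in $\fwdanc$. If $P$ is obstructed, then by Lemma~\ref{lem:insep} there is none in $\cxpm$. A decision procedure for $\mathcal L$ would therefore contradict Theorem~\ref{thm:col}. \qed

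\myparagraph{Interpolation}
For the next result, nodes carry sets of unary predicates. An \emph{interpolant} for a valid implication $\varphi\Rightarrow\psi$ is a filter $\theta$, using only predicates common to both sides, such that $\varphi\Rightarrow\theta$ and $\theta\Rightarrow\psi$ are valid.

\begin{corollary}\label{cor:int}
It is undecidable whether a valid implication between two $\navm$ filters has an interpolant in $\navm$.
\end{corollary}
\begin{proof}
Take an automaton for $L_b$ in which the state of a node is determined by its label and the states of its first child and next sibling. Let $\varphi_b$ say that every node carries exactly one label of our alphabet, and that predicates private to $\varphi_b$ describe an accepting run. This can be written in $\navm$, since the first child is the child without a previous sibling. The implication $\varphi_1\Rightarrow\neg\varphi_0$ is valid, and its interpolants are exactly the separators of $L_1$ from $L_0$. \qed
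\end{proof}

\section{Rewriting without a schema}\label{sec:noschema}

With a downward until, a filter can read the bits at all nodes at once, and so can check the schema itself. It can also look down through arbitrarily long chains, which lets us admit the parent axis in the target logic.

\begin{theorem}\label{thm:free}
Let $\mathcal L$ be any logic between $\cxpf$ and $\cxpo$. It is undecidable whether a given first-order sentence is equivalent, over all trees, to an $\mathcal L$ formula.
\end{theorem}
\begin{proof}
Let $L^{\#}$ be the set of trees obtained from members of $L_1$ by inserting chains of $\#$-nodes, of arbitrary lengths, between nodes and the forests of their children. A filter for $L_1$ gives a filter for $L^{\#}$ as follows. Replace each vertical until $\psi\U{s}\psi'$ by $(\#\vee\psi)\U{s}(\neg\#\wedge\psi')$. Then add that the root is not labelled $\#$, and that no $\#$-node has or is a next sibling. This translation preserves both $\cxp$ and $\cxpf$. In particular, we can compute from $P$ a first-order sentence defining $L^{\#}$.

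If $P$ is locally solvable, then $L_1$ is definable in $\cxpf$ by Lemmas~\ref{lem:read} and~\ref{lem:def}, and hence so is $L^{\#}$. If a $\cxpo$ filter defines $L^{\#}$, then Lemma~\ref{lem:pad} gives a $\cxpm$ filter that separates $L_1$ from $L_0$. By Lemma~\ref{lem:insep}, $P$ is then not obstructed. The result follows from Theorem~\ref{thm:col}. \qed
\end{proof}

\begin{corollary}\label{cor:size}
No computable function of the input size bounds the size of the smallest solution, when one exists, in any of the following problems: rewriting a $\navxp$ filter in $\navm$ over a schema, finding an interpolant in $\navm$, and rewriting a first-order sentence in $\cxpf$.
\end{corollary}
\begin{proof}
In each problem it is decidable whether a given filter is a solution. With a computable bound we could try all candidates, contradicting Theorem~\ref{thm:schema}, Corollary~\ref{cor:int} or Theorem~\ref{thm:free}. \qed
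\end{proof}

\section{Conclusions}\label{sec:conc}

Although equivalence is decidable for all the languages considered here, the need for upward axes cannot be decided. The table summarises the results for finite ordered unranked trees.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Input & Target logic & Schema & Rewritability\\
\hline
$\fotwo$ & between $\fwdanc$ and $\cxpm$ & given & undecidable\\
first-order & between $\cxpf$ and $\cxpo$ & none & undecidable\\
\hline
\end{tabular}
\end{center}

Both proofs need a target logic that can see further down than up. They therefore do not settle separation by $\fotwo$ itself. Nor do they settle definability in $\navm$ without a schema, or definability in CTL on unordered trees, where an outlet cannot inspect its siblings. Our rows have unbounded length, so ranked schemas are not covered either.

\section*{Proof of Lemma~\ref{lem:anc}}

Recall the statement: \emph{at the root, $\dia{\up^+}$ can be eliminated from $\cxpo$ filters, without introducing $\dia{\up}$ if it was absent.}

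We associate with each filter $\psi$ a finite set $H(\psi)$ of filters. It is empty for labels. For Boolean connectives and for $\U{\dn},\U{\rt},\U{\lf}$, it is the union of the sets for the arguments. Finally,
\[
H(\dia{\up^+}\psi)=H(\psi)\cup\{\psi\},\qquad
H(\dia{\up}\psi)=H(\psi)\cup\{\dia{\up^+}\eta:\eta\in H(\psi)\}.
\]
Note that $\eta\in H(\psi)$ implies $H(\eta)\subseteq H(\psi)$. The \emph{history} of a node, with respect to $\psi$, is the set of members of $H(\psi)$ that hold at some proper ancestor.

For each $\Gamma\subseteq H(\psi)$ we construct a filter $\psi^\Gamma$ without $\dia{\up^+}$ that agrees with $\psi$ at nodes with history $\Gamma$. The lemma follows by taking $\Gamma=\emptyset$. Superscripts are restricted to the relevant set $H$ where necessary.

The filter $(\dia{\up^+}\eta)^\Gamma$ is $\top$ if $\eta\in\Gamma$, and $\bot$ otherwise. For the other cases we use induction on $\psi$. Every member of $H(\psi)$ is a proper subformula of $\psi$ or has the form $\dia{\up^+}\eta$, so its translations are available.

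Labels are unchanged. The translation commutes with Boolean connectives and horizontal operators, since siblings have the same history. We put $(\dia{\up}\psi)^\Gamma=\dia{\up}\psi^{\Gamma'}$, where $\Gamma'=\{\eta\in H(\psi):\dia{\up^+}\eta\in\Gamma\}$ is the history of the parent.

Let $\xi=\psi\U{\dn}\psi'$. For $\Gamma\subseteq\Gamma'\subseteq H(\xi)$, let $\delta_{\Gamma,\Gamma'}$ be the Boolean combination of the filters $\eta^\Gamma$ which says that adding to $\Gamma$ the members of $H(\xi)$ true at the current node gives $\Gamma'$. By downward induction on $\Gamma$, define
\[
W_\Gamma=(\psi^\Gamma\wedge\delta_{\Gamma,\Gamma})\U{\dn}\Bigl(\psi'^{\,\Gamma}\vee\Bigl(\psi^\Gamma\wedge\bigvee_{\Gamma'\supsetneq\Gamma}(\delta_{\Gamma,\Gamma'}\wedge W_{\Gamma'})\Bigr)\Bigr).
\]
Splitting a witnessing path at the first change of history shows that $W_\Gamma$ agrees with $\xi$ at nodes whose children have history $\Gamma$. So we can put $\xi^\Gamma=\bigvee_{\Gamma'\supseteq\Gamma}(\delta_{\Gamma,\Gamma'}\wedge W_{\Gamma'})$. \qed

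\section*{Proof of Lemma~\ref{lem:pad}}

Recall the statement: \emph{for each $\cxpo$ filter $\varphi$ there are $n$ and a $\cxpm$ filter $\varphi'$ such that $t^{[n]}\models\varphi$ iff $t\models\varphi'$, whenever $\kw{doc}$ labels exactly the root of $t$.}

By Lemma~\ref{lem:anc} we may assume that $\varphi$ does not use $\dia{\up^+}$. Let $n$ exceed the nesting depth of $\dia{\up}$ in $\varphi$. For a node $x$ of $t$, put $x^0=x$, and let $x^1,\dots,x^n$ be the chain inserted below it.

For each subformula $\psi$ and each $0\le i\le n$, we construct a filter $\psi_i$ without upward operators. It will hold at $x$ in $t$ iff $\psi$ holds at $x^i$ in $t^{[n]}$. We also maintain the following invariant: if $i$ exceeds the nesting depth of $\dia{\up}$ in $\psi$, then $\psi_i$ is a Boolean combination of constants and filters of the form $\eta\U{\dn}\eta'$.

A label is kept for $i=0$ and becomes a constant for $i>0$. Boolean connectives are translated componentwise. A horizontal until is translated componentwise for $i=0$. It becomes $\bot$ for $i>0$, since chain nodes have no siblings.

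For $\xi=\psi\U{\dn}\psi'$, put
\[
\kw{pass}_i=\bigwedge_{i\le l\le n}\psi_l,\qquad
\kw{hit}_i=\bigvee_{i\le l\le n}\Bigl(\psi'_l\wedge\bigwedge_{i\le l'<l}\psi_{l'}\Bigr),
\]
and let $\xi_i=\kw{hit}_{i+1}\vee(\kw{pass}_{i+1}\wedge(\kw{pass}_0\U{\dn}\kw{hit}_0))$.

For $i>0$, put $(\dia{\up}\psi)_i=\psi_{i-1}$. It remains to define $(\dia{\up}\psi)_0$. This is false at the root, which is recognised by its label. At any other node it must evaluate $\psi_n$ at the parent in $t$. By the invariant, $\psi_n$ is a Boolean combination of constants and filters $\eta\U{\dn}\eta'$. Such a filter holds at the parent iff the current node or one of its siblings satisfies $\eta'\vee(\eta\wedge(\eta\U{\dn}\eta'))$. This is expressible with $\dia{\lf^*}$ and $\dia{\rt^*}$.

Each case preserves the invariant, and we take $\varphi'=\varphi_0$. \qed

\end{document}
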